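# Tight Space Bounds for the Intrinsic Volumes of a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polylogarithmic factors, the space needed to $(1\pm\epsilon)$-approximate the $j$th intrinsic volume $V_j$ of the convex hull of a stream of integer points in any fixed dimension $d\ge2$. Space means bits carried between updates, computation is unrestricted, and the stream length and coordinates are bounded by a sufficiently large polynomial in $1/\epsilon$. The question comes from Indyk and Woodruff's reduction for distinct elements, which measures $V_1$ when it is applied to many points.

For one pass over a stream of insertions, the answer is $\epsilon^{-\alpha}$ with
$$\alpha=\max\left\{\frac{2(d-1)}{d-j+4},\ \frac{j-1}{2}\right\}.$$
With deletions, $d-1$ and $j-1$ become $d+1$ and $j+1$. Thus the $1/\epsilon^2$ cost of distinct elements suffices in every dimension for exactly the first five intrinsic volumes, and with deletions for exactly the first three. For insertions, a constant number of passes brings every $V_j$ down to the exponent $2(d-1)/(d+3)$, which is optimal for the product of passes and space.

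## 1 Introduction

Consider a stream of at most $n$ points from the grid $\{0,\ldots,U-1\}^d$, and let $K$ be their convex hull. The basic measures of the size of $K$ are its *intrinsic volumes* $V_1(K),\ldots,V_d(K)$. Up to normalization, $V_d$ is the volume, $V_{d-1}$ is the surface area, and $V_1$ is the mean width, which in the plane is the perimeter. An algorithm *$\epsilon$-approximates* $V_j$ if, on every stream, its output is within $\epsilon V_j(K)$ of $V_j(K)$ with probability at least $2/3$.

One of these quantities is implicit in the $\Omega(1/\epsilon^2)$ lower bound of Indyk and Woodruff [13] for the number of distinct elements $F_0$. They turn a Euclidean point $x$ into a set by applying an embedding $\phi$ into $l_1$ and writing each coordinate in unary. The size of the union of two such sets then reveals the distance between the two points.

Suppose the same map is applied to a whole stream of points. Up to rounding, scaling and a known additive term, the union has size $\sum_i\max_x\phi_i(x)$. If $\phi$ is a Gaussian matrix, this is proportional to a sample mean for
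$$\mathbf E\max_{x\in K}\langle g,x\rangle=V_1(K)/\sqrt{2\pi}.$$
So on these sets $F_0$ measures $V_1$, and distance is the special case in which $K$ is a segment. The complexity of $F_0$ is now well understood [6, 14]. We ask whether $1/\epsilon^2$ is also the price of the geometric quantity behind the reduction, and of the other intrinsic volumes.

The standard way to estimate any of them is to maintain an $\epsilon$-kernel, a subset of the points that preserves the width in every direction. This takes about $\epsilon^{-(d-1)/2}$ points [1, 21]; see also [4]. Kernels can be maintained under deletions as well [2, 7]. Alternatively, one can average over $1/\epsilon^2$ random projections to $\mathbb R^j$ and keep a kernel of each, which takes about $\epsilon^{-2-(j-1)/2}$ points. We know of no better earlier bounds. The size of a kernel is optimal, but this does not give a lower bound for a randomized algorithm that reports one number.

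We find the optimal exponent for all $d\ge2$ and all $j$. Randomization improves on kernels whenever $j<d$, and the behavior of the problem changes at $j=5$.

### 1.1 Overview of techniques and technical results

Set $\sigma=-1$ for streams of insertions, and $\sigma=+1$ if inserted points may also be deleted. The notation $\tilde O$ hides a power of $\log(ndU/\epsilon)$. Space is the number of bits carried from one update to the next, and we do not bound the time or scratch space used within a step (Section 2.1).

Unless stated otherwise, hidden constants and powers of logarithms depend only on $d$. All lower bounds assume that $\epsilon$ is sufficiently small and that $n,U\ge\epsilon^{-C}$ for a constant $C=C(d)$.

**Theorem 1** *Fix $d\ge2$ and $1\le j\le d$, and let*
$$\alpha=\max\left\{\frac{2(d+\sigma)}{d-j+4},\ \frac{j+\sigma}{2}\right\}.$$
*Every one-pass algorithm that $\epsilon$-approximates $V_j$ uses $\Omega(\epsilon^{-\alpha})$ bits, and there is one that uses $\tilde O(\epsilon^{-\alpha})$ bits.*

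If $j+\sigma<4$, then $\alpha<2$ and $\alpha\to2$ as $d$ grows. If $j+\sigma\ge4$, then $\alpha=(j+\sigma)/2$ for all $d\ge j$. The limiting exponent can be attained with only polylogarithmic dependence on the dimension.

**Theorem 2** *For fixed $j$ and arbitrary $d\ge j$, one pass and $\tilde O(\epsilon^{-2}+\epsilon^{-(j+\sigma)/2})$ bits suffice to $\epsilon$-approximate $V_j$. Here the hidden constant and the power of the logarithm depend only on $j$.*

With a few more passes, all the intrinsic volumes cost the same.

**Theorem 3** *Fix $d\ge2$ and $1\le j\le d$, and consider streams of insertions. Then $V_j$ can be $\epsilon$-approximated with $\lceil (j+3)/4\rceil$ passes and $\tilde O(\epsilon^{-2(d-1)/(d+3)})$ bits. Any algorithm with $r$ passes and $S$ bits satisfies $rS=\Omega(\epsilon^{-2(d-1)/(d+3)})$. Any deterministic one satisfies $rS=\Omega(\epsilon^{-(d-1)/2})$.*

The table gives the optimal exponents of $1/\epsilon$ in the most familiar cases. Only the last column allows deletions.

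| | deterministic (kernels) | one pass | two passes | one pass with deletions |
|---|---|---|---|---|
| perimeter, $d=2$ | 1/2 | 2/5 | 2/5 | 6/5 |
| area, $d=2$ | 1/2 | 1/2 | 2/5 | 3/2 |
| mean width, $d=3$ | 1 | 2/3 | 2/3 | 4/3 |
| surface area, $d=3$ | 1 | 4/5 | 2/3 | 8/5 |
| volume, $d=3$ | 1 | 1 | 2/3 | 2 |

Our lower bounds go in the opposite direction to [13], and make $V_j$ count distinct elements. We place $\Theta(\delta^{-(d-1)})$ optional points on a paraboloid, about $\delta$ apart. Then $V_j$ is exactly a constant plus the total weight of the optional points that occur in the stream. Each has weight $\Omega(\delta^{d+1})$, and this gives the lower bounds of Theorem 3.

The main new step exploits the restriction to one pass. After Alice has inserted her points, Bob inserts $j-1$ points of his own at constant distance. These raise the weights to $\Omega(\delta^{d-j+2})$ along a $(d-j)$-dimensional slice of the paraboloid. Alice does not know which slice Bob will magnify, so she must remember all of them.

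The algorithms write $V_j$ as the average volume of a random projection. They track many projections coarsely and a few accurately, following the multilevel Monte Carlo method of Heinrich [12] and Giles [11]. At accuracy $\eta$ they use about $\eta^2/\epsilon^2$ projections, each costing $\eta^{-(j+\sigma)/2}$. The coarse levels dominate when $j+\sigma<4$, and the fine levels when $j+\sigma>4$.

Exponents below 2 in fixed dimension were found by Li, Lin and Woodruff [16] for a different problem, subspace sketching. The exponent in Theorem 3 also occurs in the Monte Carlo integration of convex functions from point evaluations [15]. Independent caps are a classical device in entropy bounds for convex bodies [5] and variance bounds for random polytopes [3].

## 2 Preliminaries

### 2.1 Streams and Communication Complexity

When deletions are allowed, multiplicities never become negative, and $K$ is the hull of the points whose final multiplicity is positive. We put $V_j(\emptyset)=0$.

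An algorithm with space $S$ has an $S$-bit state. Its next state may be any function of the current state, the current update and a read-only random string. The output is a function of the final state and this string. We do not charge for the random string, which strengthens the lower bounds. In the upper bounds, Newman's argument [18] replaces it, nonuniformly, by a stored seed of $O(\log(nd\log U))$ bits.

We use the following theorem of Chakrabarti and Regev [6].

**Theorem 4** *Suppose Alice and Bob hold subsets $X,Y$ of an $N$-element set. Distinguishing $|X\triangle Y|\le N/2-\sqrt N$ from $|X\triangle Y|\ge N/2+\sqrt N$ with probability $2/3$ takes $\Omega(N)$ bits of communication, even with shared randomness and any number of rounds.*

We also use the Gilbert–Varshamov bound: an $N$-element set has a family $\mathcal C$ of $2^{\Omega(N)}$ subsets whose pairwise symmetric differences have size at least $N/4$.

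### 2.2 Intrinsic Volumes

We write $|x|$ for the Euclidean norm. For a compact convex set $K$, let $h_K(u)=\max_{x\in K}\langle u,x\rangle$ and $w_K(u)=h_K(u)+h_K(-u)$. The following facts are standard [19].

- $V_j$ is monotone, translation invariant, homogeneous of degree $j$, and independent of the ambient space. On sets of dimension at most $j$ it is the $j$-dimensional volume.
- On convex subsets of a ball of radius $R$ in a fixed dimension, $V_j$ is $O(R^{j-1})$-Lipschitz in the Hausdorff metric.
- If $A$, $B$ and $A\cup B$ are compact and convex, then $V_j(A\cup B)+V_j(A\cap B)=V_j(A)+V_j(B)$.
- A compact convex set $E\subseteq\mathbb R^k$ with centroid $0$ satisfies $-E\subseteq kE$.

Throughout, $G$ is a $j\times d$ matrix of independent standard Gaussians. Tsirelson's formula [20] states that
$$V_j(K)=c_j\,\mathbf E\,\mathrm{vol}_j(GK), \tag{1}$$
where $c_j>0$ depends only on $j$. A standard argument bounds the second moment.

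**Claim 5** $\mathbf E\,\mathrm{vol}_j(GK)^2\le3^j\,(\mathbf E\,\mathrm{vol}_j(GK))^2$.

**Proof** Let $F$ be a seminorm with Lipschitz constant $b$. There is a unit vector $\theta$ with $F(g)\ge b|\langle\theta,g\rangle|$ for all $g$, so $\mathbf EF\ge b\sqrt{2/\pi}$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,F\le b^2$. Hence $\mathbf EF^2\le3(\mathbf EF)^2$.

Let $g$ be one row of $G$, and let $G'$ consist of the others. By Fubini's theorem,
$$\mathrm{vol}_j(GK)=\int_{G'K}w_{\{x\in K:\ G'x=y\}}(g)\,dy.$$
So the volume is a seminorm in each row. After averaging over some rows, it is still a seminorm in each remaining row. Apply the inequality above once for each row. ■

### 2.3 Approximate Hulls

**Definition 6** *Let $0<\eta\le1$. A compact convex set $Q$ is an **$\eta$-hull** of $K\subseteq\mathbb R^k$ if $Q\subseteq K\subseteq Q+\eta(Q-Q)$.*

This relation is preserved by affine maps. If $c$ is the centroid of $Q$, it implies
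$$Q-c\ \subseteq\ K-c\ \subseteq\ (1+(k+1)\eta)(Q-c). \tag{2}$$
For $Q\subseteq K$ to be an $\eta$-hull, it suffices that $h_K-h_Q\le\frac\eta3w_K$, since then $w_Q\ge w_K/3$. The kernels of Agarwal, Har-Peled and Varadarajan [1] therefore give the following.

**Theorem 7** *For fixed $k$, there is a deterministic one-pass algorithm for streams of at most $n$ insertions in $\mathbb R^k$ that stores $O(\eta^{-(k-1)/2}\log^{O(1)}n)$ input points and returns a subset whose convex hull is an $\eta$-hull of $K$.*

For deletions we store moments, as in [2, 7], and lower the degree with Chebyshev polynomials, as in [8]. We include a proof of the form we need.

**Claim 8** *For fixed $k$, there is a deterministic one-pass algorithm that computes an $\eta$-hull with $\eta^{-(k+1)/2}\log^{O(1)}(nU/\eta)$ bits, for streams of at most $n$ insertions and deletions of integer points in $[-U,U]^k$.*

**Proof** Let $f_x$ be the multiplicity of $x$, and take $D=\Theta(\eta^{-1/2}\log(2n/\eta))$ with a large constant. Maintain $\sum_xf_x\mu(x)$ for each monomial $\mu$ of degree at most $2D+1$. These are $O(D^k)$ integers of $O(D\log U+\log n)$ bits each. They determine the points
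$$m_\psi=\frac{\sum_xf_x\psi(x)^2\,x}{\sum_xf_x\psi(x)^2}\in K$$
for all polynomials $\psi$ of degree at most $D$ for which the denominator is nonzero. Let $Q$ be the closed convex hull of these points.

Fix $u$ with $w_K(u)>0$. Let $t(x)=1-(h_K(u)-\langle u,x\rangle)/w_K(u)$, which maps $K$ onto $[0,1]$. Put $\lambda=\eta/6$ and $\psi=T_D(2t/(1-\lambda)-1)$, where $T_D$ is the Chebyshev polynomial.

Where $0\le t\le1-\lambda$, we have $|\psi|\le1$. At a stream point with $t=1$, we have $\psi\ge T_D(1+2\lambda)\ge\frac12(1+2\sqrt\lambda)^D$, so $\psi^2\ge n/\lambda$. The points with $t\le1-\lambda$ therefore carry at most a $\lambda$ fraction of the weight in $m_\psi$. Thus $t(m_\psi)\ge1-2\lambda$, and $h_K(u)-h_Q(u)\le\frac\eta3w_K(u)$. This inequality is trivial when $w_K(u)=0$. ■

In both models, then, an $\eta$-hull in dimension $k$ costs $\tilde O(\eta^{-(k+\sigma)/2})$ bits.

## 3 Reduction

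Let $k=d-1\ge1$, and let $\delta$ be the reciprocal of a large integer. We write points of $\mathbb R^d$ as $(s,z)$ with $s\in\mathbb R^k$. All points used in the streams will lie in a box of constant size and have a common denominator $\delta^{-O(1)}$. Scaling and translating puts them in the integer grid without changing relative errors. In particular, before scaling, an $\epsilon$-approximation has additive error $O(\epsilon)$.

### 3.1 Counting Distinct Elements with $V_j$

For $s\in\mathbb R^k$, let $\hat s=(s,|s|^2)$. The tangent plane to this paraboloid at $\hat p$ is the graph of $\ell_p(s)=2\langle p,s\rangle-|p|^2$, and $|s|^2-\ell_p(s)=|s-p|^2$.

The *base points* are the points $\hat v$ with $v\in\delta\mathbb Z^k\cap[-1,1]^k$. Let $K_0$ be their hull. If $p$ is the center of a grid cell, the lifted corners of that cell lie on the graph of $\ell_p+k\delta^2/4$. Hence
$$(s,\ \ell_p(s)+k\delta^2/4)\in K_0\quad\text{for all $s$ in the cell.} \tag{3}$$
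The lifted corners of $[-1,1]^k$ all have height $k$. Since $\ell_p(s)\le|s|^2$, it follows that
$$K_0\supseteq\{(s,z):\ s\in[-1,1]^k,\ |s|^2+k\delta^2/4\le z\le k\}. \tag{4}$$

Choose a set $\Gamma$ of $N=\Theta(\delta^{-k})$ cell centers, each of norm at most $1/(2k)$, at pairwise distance at least $k\delta$. We call them *sites*.

**Claim 9** *Let $C\supseteq K_0$ be a convex polytope. For each site $p$, let $v_p=\hat p+(0,\theta_p)$ with $0\le\theta_p\le k\delta^2/4$. Put $C_p=\mathrm{conv}(C\cup\{v_p\})$, and define the weight $\omega_p=V_j(C_p)-V_j(C)$. Then for every $X\subseteq\Gamma$,*
$$V_j\big(\mathrm{conv}(C\cup\{v_p:p\in X\})\big)=V_j(C)+\sum_{p\in X}\omega_p .$$

**Proof** For distinct sites $p,q$, the midpoint of $v_p$ and $v_q$ lies at least $|p-q|^2/4\ge k\delta^2/4$ above the paraboloid, and has height at most $k$. By (4), it belongs to $C$.

A convex combination that uses both $v_p$ and $v_q$ can be rewritten, using this midpoint, so that it uses at most one of them. So for nonempty $X$, the hull in the claim equals $\bigcup_{p\in X}C_p$.

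Also $C_p\cap C_q=C$. Otherwise some affine function would be nonpositive on $C$ and positive at a point of $C_p\cap C_q$. It would then be positive at both $v_p$ and $v_q$, and hence at their midpoint, a contradiction.

The claim follows by induction on $|X|$, using the identity for $V_j(A\cup B)$. ■

### 3.2 The Weight of a Site

Fix a site $p$, take $\theta_p=0$, and let $p^+=\hat p+(0,\delta^2/16)$. By (4), $p^+\in\mathrm{conv}(K_0\cup\{\hat p\})$. For $\tau\in\mathbb R^k$, put $u_\tau=(2p+\tau,-1)$ and
$$f_\tau(s,z)=\langle u_\tau,(s,z)-p^+\rangle=\ell_p(s)+\frac{\delta^2}{16}+\langle\tau,s-p\rangle-z .$$
Then $f_\tau(\hat p)=\delta^2/16$. Every grid point $v$ has $|v-p|\ge\delta/2$. So for $|\tau|\le\delta/4$,
$$f_\tau(\hat v)=\frac{\delta^2}{16}+\langle\tau,v-p\rangle-|v-p|^2\le\frac{\delta^2}{16}-\frac{|v-p|^2}{2}<0. \tag{5}$$
Each of these hyperplanes thus separates $\hat p$ from $K_0$. The next claim shows that a large simplex in one of them forces a large weight.

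**Claim 10** *Suppose that $|\tau_0|\le\delta/8$, that $f_{\tau_0}$ vanishes at $a_1,\ldots,a_{j-1}$, and that $F=\mathrm{conv}\{p^+,a_1,\ldots,a_{j-1}\}$ is a $(j-1)$-simplex. Suppose also that*
$$K_0\subseteq C\subseteq\mathrm{conv}(K_0\cup\{a_1,\ldots,a_{j-1}\})\qquad\text{and}\qquad F\subseteq C_p.$$
*Then $\omega_p=\Omega(\mathrm{vol}_{j-1}(F)\,\delta^{d-j+2})$, where a point has $\mathrm{vol}_0$ equal to $1$.*

**Proof** Let $W$ be the span of the vectors $a_i-p^+$. Then $W^\perp$ has dimension $d-j+1$ and contains $u_{\tau_0}$. So $\{\tau:u_\tau\in W^\perp\}$ is an affine subspace of dimension $d-j$ through $\tau_0$. Define
$$\mathcal N=\{tu_\tau:\ 1\le t\le2,\ u_\tau\in W^\perp,\ |\tau-\tau_0|\le\delta/8\}.$$
This is a truncated cone over a $(d-j)$-ball of radius $\delta/8$, whose affine hull is at distance at least $1$ from the origin. All its points have norm $O(1)$. Its standard Gaussian measure in $W^\perp$ is therefore $\Omega(\delta^{d-j})$.

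For $u\in\mathcal N$, the function $x\mapsto\langle u,x-p^+\rangle$ vanishes on $F$ and is at least $\delta^2/16$ at $\hat p$. By (5), it is nonpositive on $C$.

Now condition on the restriction of $G$ to $W$. Almost surely, $GW$ is a hyperplane of $\mathbb R^j$. Let $\nu$ be a unit normal to it. The restriction of $G$ to $W^\perp$ is independent of the conditioning, so $u=G^{T}\nu$ is a standard Gaussian vector in $W^\perp$.

Suppose $u\in\mathcal N$. Then $GC$ lies on one side of the hyperplane containing $GF$, and $G\hat p$ lies on the other side at distance at least $\delta^2/16$. The pyramid with base $GF$ and apex $G\hat p$ is contained in $GC_p$. Hence
$$\mathrm{vol}_j(GC_p)-\mathrm{vol}_j(GC)\ge\frac{\delta^2}{16j}\,\mathrm{vol}_{j-1}(GF).$$
The left side is nonnegative for every $G$. Also, $\mathbf E\,\mathrm{vol}_{j-1}(GF)$ equals $\mathrm{vol}_{j-1}(F)$ times a positive constant depending only on $j$. Taking expectations and using (1) finishes the proof. ■

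We apply this twice, first with a small simplex.

**Corollary 11** *If $C=K_0$ and $\theta_p=0$, then $\omega_p=\Omega(\delta^{d+1})$.*

**Proof** For $i<j$, let $b_i\in K_0$ be the point given by (3) for $s=p+\frac\delta2e_i$. Let $a_i=\hat p+\frac1{4k}(b_i-\hat p)$, which lies in $C_p$. This point is $\delta^2/16$ above the graph of $\ell_p$, so we may take $\tau_0=0$. Projecting onto the first $j-1$ coordinates shows that $\mathrm{vol}_{j-1}(F)\ge(\delta/(8k))^{j-1}/(j-1)!$. ■

In the second application Bob supplies a large simplex. Put $\beta=1/(32k)$. The *label* of a site $p$ is the vector $\mathbf z=(z_1,\ldots,z_{j-1})$, where $z_i$ is $\ell_p(e_i)$ rounded down to a multiple of $\beta\delta$. There are $\Lambda=O(\delta^{-(j-1)})$ labels.

The *apexes* of a label $\mathbf z$ are the points $a_i=(e_i,z_i)$ for $i<j$. Let $C^{\mathbf z}$ be the hull of $K_0$ and these apexes. When $j=1$ there is one label, and it has no apexes.

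**Corollary 12** *If $p$ has label $\mathbf z$, $C=C^{\mathbf z}$ and $\theta_p=0$, then $\omega_p=\Omega(\delta^{d-j+2})$.*

**Proof** We look for $\tau_0$ in the span of $e_1,\ldots,e_{j-1}$. The equations $f_{\tau_0}(a_i)=0$ read
$$\langle\tau_0,e_i-p\rangle=z_i-\ell_p(e_i)-\delta^2/16\qquad(i<j).$$
For small $\delta$, each right side has absolute value at most $2\beta\delta$. The matrix of the system is $I-\mathbf 1\bar p^{\,T}$, where $\bar p=(p_1,\ldots,p_{j-1})$. The operator norm of $\mathbf 1\bar p^{\,T}$ is at most $\sqrt k\,|p|\le1/2$. So there is a solution with $|\tau_0|\le4\beta\delta\sqrt k\le\delta/8$.

The determinant of the matrix is $1-\sum_{i<j}p_i\ge1/2$. Projecting onto the first $j-1$ coordinates gives $\mathrm{vol}_{j-1}(F)\ge1/(2(j-1)!)$, and Claim 10 applies. ■

### 3.3 The One-Pass Lower Bound

Here all $\theta_p$ are $0$. Let $\mathcal C$ be a Gilbert–Varshamov family of subsets of $\Gamma$.

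A *query* is a pair $(\mathbf z,Y)$ consisting of a label and a subset of $\Gamma$. In a random query, $\mathbf z$ is the label of a uniformly random site, and $Y$ is an independent uniformly random subset. Define
$$\Phi(X;\mathbf z,Y)=V_j\big(\mathrm{conv}(C^{\mathbf z}\cup\{\hat p:p\in X\cup Y\})\big).$$
As in the reconstruction argument of Dinur and Nissim [10], approximate answers to most queries will determine $X$.

**Claim 13** *There is $\gamma=\Theta(\delta^{(d-j+4)/2})$ such that, for all distinct $X,X'\in\mathcal C$, a random query satisfies $|\Phi(X;\mathbf z,Y)-\Phi(X';\mathbf z,Y)|\ge\gamma$ with probability greater than $1/100$.*

**Proof** Let $D=X\triangle X'$, so $|D|\ge N/4$. Call a label *rich* if at least $N/(8\Lambda)$ sites of $D$ carry it. At most $N/8$ sites of $D$ have labels that are not rich. Thus $\mathbf z$ is rich with probability at least $1/8$.

Fix a rich $\mathbf z$, and take weights with respect to $C^{\mathbf z}$. By Claim 9, the difference in question is $\sum_{p\in D\setminus Y}\pm\omega_p$, where each sign depends only on whether $p\in X$. This is distributed as $b+R/2$, where $b$ is a constant and $R$ is the sum of the weights $\omega_p$, $p\in D$, with independent uniform signs. By Corollary 12,
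$$\mathbf ER^2=\sum_{p\in D}\omega_p^2\ge\frac N{8\Lambda}\cdot\Omega(\delta^{2(d-j+2)})=\Omega(\delta^{d-j+4}).$$

Since $\mathbf ER^4\le3(\mathbf ER^2)^2$, the Paley–Zygmund inequality gives $R^2\ge\frac14\mathbf ER^2$ with probability at least $3/16$. By symmetry, with probability at least $3/32$ this holds and also $bR\ge0$. In that case $|b+R/2|\ge\frac14\sqrt{\mathbf ER^2}$. Finally, $\frac18\cdot\frac3{32}>\frac1{100}$. ■

**Proof of the lower bound in Theorem 1** Take an algorithm with space $S$. By taking the median of a constant number of copies, reduce its failure probability to $1/1000$. Choose $\delta=\Theta(\epsilon^{2/(d-j+4)})$ so that its additive error is less than $\gamma/2$.

To use deletions we stack copies of the construction, in the manner of augmented indexing [17]. Let $J=1$ if $\sigma=-1$, and $J=\delta^{-2}$ if $\sigma=+1$. For $0\le h<J$, *layer $h$* is the whole construction translated upward by $hk\delta^2/4$. By (4), the copy of $K_0$ in layer $h$ contains the lifted sites of all higher layers.

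Alice has independent uniform sets $X_0,\ldots,X_{J-1}\in\mathcal C$. For each $h$, she inserts the layer-$h$ copies of $\hat p$ for $p\in X_h$. She sends the resulting state $\Sigma$ to Bob.

Suppose Bob knows $X_0,\ldots,X_{h-1}$. Given a query $(\mathbf z,Y)$, he continues from $\Sigma$ as follows.

1. He deletes Alice's points in the layers below $h$. There are none if $J=1$.
2. In layer $h$, he inserts the base points, the apexes of $\mathbf z$, and the points $\hat p$ for $p\in Y$.

The resulting hull has $j$th intrinsic volume $\Phi(X_h;\mathbf z,Y)$.

Bob does this separately for every query. By Markov's inequality, with probability at least $4/5$ the queries answered with error at least $\gamma/2$ have total probability less than $1/200$. By Claim 13, at most one member of $\mathcal C$ can agree this well with his answers. So he recovers $X_h$ with probability at least $4/5$.

Let $\mathcal R$ denote all the random bits of the algorithm. Fano's inequality and the chain rule give
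$$J\log|\mathcal C|-O(S)\ \le\ \sum_{h}H(X_h\mid\Sigma,\mathcal R,X_0,\ldots,X_{h-1})\ \le\ J\left(1+\tfrac15\log|\mathcal C|\right).$$
Hence
$$S=\Omega(JN)=\Omega(\delta^{-(d+\sigma)})=\Omega\big(\epsilon^{-2(d+\sigma)/(d-j+4)}\big).$$
The streams have length $O(\delta^{-(d+1)})$, and all coordinates are multiples of $\delta^2/(32k)$.

The second term of $\alpha$ exceeds the first only if $j+\sigma>4$. In that case, apply the bound just proved inside a coordinate subspace of dimension $j$. This gives $S=\Omega(\epsilon^{-(j+\sigma)/2})$. ■

### 3.4 The Multi-Pass Lower Bounds

**Proof of the lower bounds in Theorem 3** Take $C=K_0$. We first make the weights nearly equal. By Corollary 11, there is $\omega=\Theta(\delta^{d+1})$ such that every site has $\omega_p\ge\omega$ at $\theta_p=0$. By (4), $\omega_p=0$ at $\theta_p=k\delta^2/4$. The weight is $O(1)$-Lipschitz in $\theta_p$. So we can choose $\theta_p$ to be a multiple of $\delta^{3d}/4$ with $|\omega_p-\omega|=O(\delta^{3d})=o(\omega/N)$.

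Alice inserts the base points and the points $v_p$ for $p\in X$. Bob inserts $v_p$ for $p\in Y$. By Claim 9,
$$V_j(K)=V_j(K_0)+\omega\,(|X\cup Y|+o(1)). \tag{6}$$
They can simulate $r$ passes with $2rS$ bits of communication, including the final state.

For a suitable $\delta=\Theta(\epsilon^{2/(d+3)})$, the additive error $O(\epsilon)$ is at most $\omega\sqrt N/5$. The players then learn $|X\cup Y|$ to within $\sqrt N/4$. As in [13], they use the identity $|X\triangle Y|=2|X\cup Y|-|X|-|Y|$. After exchanging $|X|$ and $|Y|$, they can solve the problem of Theorem 4. Therefore $2rS+O(\log N)=\Omega(N)$, and $rS=\Omega(\epsilon^{-2(d-1)/(d+3)})$.

Now suppose the algorithm is deterministic. If two inputs $(X,X)$ and $(X',X')$, with distinct $X,X'\in\mathcal C$, have the same transcript, then so does $(X,X')$. All three then have the same output. But $|X\cup X'|\ge\min(|X|,|X'|)+N/8$. By (6), two of the three true values differ by $\Omega(\omega N)=\Omega(\delta^2)$. This is impossible for a suitable $\delta=\Theta(\sqrt\epsilon)$. Thus $2rS\ge\log|\mathcal C|=\Omega(\epsilon^{-(d-1)/2})$. ■

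## 4 Algorithms

### 4.1 Multilevel Estimation

We use the estimator of [11, 12] in the following form. Write $V=V_j(K)$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random variable. Given $\epsilon\le\eta\le1$, put $\eta_l=2^{-l}\eta$. Let $T$ be the least nonnegative integer with $\eta_T\le\epsilon$.

**Claim 14** *Let $Y,Y_0,\ldots,Y_T$ be functions of a common random seed, with $\mathbf EY=V$ and $\|Y_l-Y\|_2=O(\eta_lV)$. For $1\le l\le T$, let $\Delta_l$ be the average of $Y_l-Y_{l-1}$ over $m_l=\lceil T\eta_l^2/\epsilon^2\rceil$ seeds, all independent. Then $\tilde V=\mathbf EY_0+\sum_l\Delta_l$ satisfies $\|\tilde V-V\|_2=O(\epsilon V)$.*

**Proof** The expectations telescope, so $\mathbf E\tilde V=\mathbf EY_T=V+O(\epsilon V)$. The variance is $\sum_lO(\eta_l^2V^2)/m_l=O(\epsilon^2V^2)$. ■

After decreasing $\epsilon$ by a constant factor, this gives an $\epsilon$-approximation with probability $0.9$. Since $\eta_l>\epsilon/2$, we have $m_l=\tilde O(\eta_l^2/\epsilon^2)$.

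### 4.2 One Pass

**Proof of Theorem 2 and of the upper bound in Theorem 1** The seed is the Gaussian matrix $G$, and $Y=c_j\mathrm{vol}_j(GK)$. By (1) and Claim 5, $\mathbf EY=V$ and $\|Y\|_2=O(V)$. Until the last paragraph of this proof, all constants depend only on $j$.

Let $\tilde G$ be $G$ with its entries rounded toward zero to multiples of $\zeta=\epsilon/(dU)^j$. For $l\ge1$, feed the points $\tilde Gx$ to the algorithm of Theorem 7 or Claim 8. This gives an $\eta_l$-hull $Q_l$ of $\tilde GK$. Set $Y_l=c_j\mathrm{vol}_j(Q_l)$.

If $V=0$, then $\dim K<j$ and all these volumes vanish. Otherwise $K$ contains a $j$-simplex with integer vertices, so $V\ge1/j!$. The sets $GK$ and $\tilde GK$ lie in the ball of radius $\|G\|_FU\sqrt d$, and their Hausdorff distance is $O(\zeta dU)$. Hence
$$\|\mathrm{vol}_j(GK)-\mathrm{vol}_j(\tilde GK)\|_2=O(\zeta(dU)^j)=O(\epsilon V).$$
Together with (2), this gives $\|Y_l-Y\|_2=O(\eta_lV)$.

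With probability at least $0.99$, every entry of every sampled matrix has absolute value $O(\log(d/\epsilon))$. If this fails, the algorithm gives up. Otherwise the vectors $\tilde Gx/\zeta$ have integer coordinates of $O(\log(dU/\epsilon))$ bits. Each seed needs at most two hulls in dimension $j$, so level $l$ uses
$$\tilde O\big(\epsilon^{-2}\,\eta_l^{\,2-(j+\sigma)/2}\big) \tag{7}$$
bits.

Take $\eta=1$ and $Y_0=0$. Summing (7) over the levels gives $\tilde O(\epsilon^{-2}+\epsilon^{-(j+\sigma)/2})$. This proves Theorem 2, and also the upper bound in Theorem 1 when $j+\sigma\ge4$.

Finally, let $d$ be fixed and $j+\sigma<4$. Take $\eta=\epsilon^{4/(d-j+4)}$. During the same pass, maintain an $\eta$-hull $Q$ of $K$ itself, and let $Y_0=c_j\mathrm{vol}_j(GQ)$. Since $GQ$ is an $\eta$-hull of $GK$, we have $\|Y_0-Y\|_2=O(\eta V)$. Both $Y_0$ and $\mathbf EY_0=V_j(Q)$ are determined by $Q$ and the seed at the end of the stream. The coarsest level dominates (7), so the total space is
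$$\tilde O\big(\eta^{-(d+\sigma)/2}+\epsilon^{-2}\eta^{2-(j+\sigma)/2}\big)=\tilde O\big(\epsilon^{-2(d+\sigma)/(d-j+4)}\big).\qquad■$$

### 4.3 Several Passes

Once a rough hull is known, we need not approximate a whole projection. It is enough to locate its boundary along one random ray. This is a linear program, which we solve by successive narrowing, in the spirit of Chan and Chen [9]. We need the cost to depend only on the factor by which the known accuracy is improved.

Write $M^\circ=\{u:\langle u,x\rangle\le1\text{ for all }x\in M\}$ for the polar of $M$.

**Claim 15** *Fix $j$ and $s\ge1$. Let $M\subseteq M'\subseteq(1+\eta)M$ be polytopes in $\mathbb R^j$, with $0$ in the interior of $M$ and $0<\eta\le1$. Suppose that $M$ and a boundary point $q$ of $M$ are known, and that $M'$ is the hull of a stream of at most $n$ insertions. For any $0<\xi\le1$, the number $\rho=\max\{t:tq\in M'\}$ can be found to within $O(\eta\xi^s)$ deterministically, in $s$ passes, by storing $O(\xi^{-(j-1)/2}\log^{O(1)}n)$ stream points.*

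**Proof** Let $\varphi(u)=\langle u,q\rangle$ and $Z=(M')^\circ$, so that $\max_Z\varphi=1/\rho$. Write $Z_\tau=Z\cap\{\varphi\ge\tau\}$.

The algorithm maintains a threshold $\tau$, a convex body $B$, an interior point $o$ of $B$, and a number $0<\lambda\le1$, such that
$$o+\frac{B-o}{1+\lambda}\ \subseteq\ Z_\tau\ \subseteq\ B. \tag{8}$$
Put $m=\max_B\varphi$ and $\gamma=\frac\lambda{1+\lambda}(m-\varphi(o))$. Then $m-\gamma\le1/\rho\le m$. Initially take $\tau=-\infty$, $B=M^\circ$, $o=0$ and $\lambda=\eta$, so that $\gamma\le\eta$. We show that one pass restores (8) with a new gap of at most $2\xi\gamma$.

Let $\tau'=m-2\gamma$. Then $\tau'\ge\varphi(o)\ge\tau$, so the known body $B_1=B\cap\{\varphi\ge\tau'\}$ contains $Z_{\tau'}$.

Shrink $B_1$ by a factor of $2$ toward a point of $B$ where $\varphi=m$. The image lies in $B\cap\{\varphi\ge m-\gamma\}$. Shrink this image by a factor of $1+\lambda$ toward $o$. By (8) the result lies in $Z_\tau$, and on it $\varphi\ge m-\gamma-\gamma/(1+\lambda)\ge\tau'$. We thus know a homothetic copy of $B_1$, of ratio at least $1/4$, inside $Z_{\tau'}$.

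Let $o'$ be the centroid of this copy. Put $A=Z_{\tau'}-o'$, and let $E$ be the translate of $B_1$ with centroid $0$. Then $E/4\subseteq A\subseteq E-E$. It follows that
$$-A\subseteq E-E\subseteq(j+1)E\subseteq4(j+1)A .$$
So the polar $W=A^\circ$ satisfies $-W\subseteq4(j+1)W$.

The body $W$ is the hull of the known point $-q/(\varphi(o')-\tau')$ and the points $x/(1-\langle o',x\rangle)$ for $x$ in the stream. The denominators are positive because $o'$ is interior to $Z_{\tau'}$. Apply Theorem 7 to these points with accuracy $\xi'=\xi/(8j+10)$. In one pass we obtain $W'\subseteq W$ with
$$W\subseteq W'+\xi'(W-W)\subseteq W'+\tfrac\xi2W .$$
Comparing support functions gives $W'\supseteq(1-\xi/2)W\supseteq W/(1+\xi)$.

Taking polars shows that (8) holds for $\tau'$, $B'=o'+(W')^\circ$, $o'$ and $\lambda'=\xi$. The new gap is at most $\xi(\max_{Z_{\tau'}}\varphi-\varphi(o'))\le2\xi\gamma$.

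After $s$ passes we know $1/\rho$ to within $(2\xi)^s\eta$, and $1\le\rho\le2$. Every object maintained is a function of $M$, $q$ and the stream points retained so far. ■

**Proof of the upper bound in Theorem 3** The case $j=1$ is part of Theorem 1. Let $j\ge2$, $s=\lceil(j-1)/4\rceil$ and $\eta=\epsilon^{4/(d+3)}$. We may assume that $(j+1)\eta\le1$.

In the first pass, compute an $\eta$-hull $Q$ of $K$. It has the same dimension as $K$. If this dimension is less than $j$, output $0$. Otherwise $GQ$ almost surely has nonempty interior. Let $c$ be its centroid, and put $M=GQ-c$ and $M'=GK-c$. By (2), $M\subseteq M'\subseteq(1+(j+1)\eta)M$.

A seed consists of $G$ and a uniformly random point $y\in M$. Let $q$ be the boundary point of $M$ on the ray through $y$, and let $\rho$ be as in Claim 15. Integration in polar coordinates gives $\mathbf E_y\rho^j=\mathrm{vol}_j(M')/\mathrm{vol}_j(M)$. Therefore $Y=c_j\mathrm{vol}_j(M)\rho^j$ has mean $V$.

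Let $Y_0=c_j\mathrm{vol}_j(M)$, whose mean $V_j(Q)$ is known. For $l\ge1$, define $Y_l$ by replacing $\rho$ with the estimate from Claim 15 for $\xi=2^{-l/s}$, truncated to $[1,2]$. Then $|Y_l-Y|=O(\eta_l)\mathrm{vol}_j(GK)$ for all $l\ge0$. By Claim 5, the hypotheses of Claim 14 hold.

All seeds are processed in parallel during the next $s$ passes. Retained points are stored by their original integer coordinates. A seed at level $l$ costs $\tilde O(2^{l(j-1)/(2s)})=\tilde O(4^l)$ bits, and there are $\tilde O(4^{-l}\eta^2/\epsilon^2)$ such seeds. The total space is
$$\tilde O\big(\eta^{-(d-1)/2}+\eta^2/\epsilon^2\big)=\tilde O\big(\epsilon^{-2(d-1)/(d+3)}\big),$$
and the number of passes is $1+s=\lceil(j+3)/4\rceil$. ■

## 5 Conclusions

The reduction of Indyk and Woodruff connects distinct elements to the first intrinsic volume. In fixed dimension, that volume is polynomially cheaper to estimate than $F_0$. For one pass over insertions, so are the next three. The fifth has exponent exactly $2$ in every dimension $d\ge5$, and all later ones cost more. Deletions move the dividing case from the fifth to the third. The case $j=d$ of Theorem 1 also shows that the exponent $(d+1)/2$ in Claim 8 is optimal for maintaining approximate hulls under deletions when $d\ge2$.

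For insertions and $j\le5$, our results determine the exponent for every constant number of passes. For $j\ge6$, they leave open the pass counts strictly between $1$ and $\lceil(j+3)/4\rceil$. We have also not determined the logarithmic factors, or addressed the time needed to process an update or produce the final estimate.
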